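\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Faster Vertex Enumeration for Robust Convex Hulls with Many Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deciding which of $n$ given points in $\R^m$ are vertices of their convex hull is a basic task in computational geometry, optimization and machine learning. Suppose there are $K$ vertices, each at distance at least $\gamma$ times the diameter from the hull of the others. Awasthi, Kalantari and Zhang find them in $O(nK(m+\gamma^{-2}))$ operations. We give a randomized algorithm, the {\it Batch Vertex Algorithm} (BVA), that finds them in
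\[
\tO\big(nK\gamma^{-2/5}+nm+n\gamma^{-c}\big)
\]
operations, where $c$ is a large absolute constant. Thus for $K\ge\gamma^{-c}$ the dimension contributes only the cost of reading the input, and the exponent of $1/\gamma$ falls from $2$ to $2/5$. This is also below $2/3$, the optimal exponent for methods that solve the underlying matrix game by matrix-vector products. Corresponding bounds hold when only $K$ is known, and for approximating an arbitrary hull by a subset of its vertices. The main ingredient is an algorithm for many convex hull membership problems over one point set.
\end{abstract}

\section{Introduction}

This article describes the {\it Batch Vertex Algorithm} (BVA). Its input is a set $S=\{v_1,\dots,v_n\}\subset\R^m$, and its output is the set $\overline S$ of the $K$ vertices of $\conv(S)$, or a subset of $\overline S$ whose hull approximates $\conv(S)$ to a prescribed accuracy. We begin with earlier work on the problem.

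Computing $\overline S$ is known as the {\it irredundancy problem}. The output-sensitive scheme of \citet{clarkson94}, see also \citet{chan96}, reduces it to $O(n)$ membership tests against at most $K$ points, together with $K$ maximizations of a linear function over $S$. In high dimensions the cost of a test is naturally measured by a robustness parameter. Let $R$ be the diameter of $S$ and put
\[
\Gamma_*=\min_{v\in\overline S}\dist\big(v,\conv(\overline S\setminus\{v\})\big),\qquad \gamma_*=\Gamma_*/R .
\]
The All Vertex Triangle Algorithm (AVTA) of \citet{akz} performs the tests with the Triangle Algorithm of \citet{kal15}. Their main theorem (Theorem 9 there) has three parts. Given $\gamma\le\gamma_*$, AVTA finds $\overline S$ in $O(nK(m+\gamma^{-2}))$ operations. Given only $K$, it does so with $\gamma_*$ in place of $\gamma$ and one more logarithmic factor. Given any $t\in(0,1)$, it finds $K^{(t)}$ vertices whose hull is within $tR$ of $\conv(S)$ in $O(nK^{(t)}(m+t^{-2}))$ operations.

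A single membership test is now much better understood. The Triangle Algorithm has been refined by \citet{kz18} and \citet{kal26}; the latter combines it with an accelerated method and obtains $\tO(Km/\gamma)$ operations. Viewing the test as a game between a Euclidean ball and a simplex, \citet{cjjs24} obtain $\tO(Km+K(m/\gamma)^{2/3}+m\gamma^{-2})$, and \citet{kos26b} obtain $\tO(Km\gamma^{-2/3}+\gamma^{-2})$. The interior point method of \citet{vdb21} gives $\tO(Km+m^{2.5})$. Any of these can be used in Clarkson's scheme, see Table \ref{table}, and a random projection can first reduce $m$ to $\tO(\gamma^{-2})$. In all the resulting bounds the coefficient of $nK$ is at least $\min\{m,\gamma^{-2}\}$.

There is a stronger benchmark. The ball-simplex game can be solved with $\tO(\gamma^{-2/3})$ matrix-vector products \citep{kos26a,kos26b}. When many tests share one matrix and $K$ exceeds a fixed power of $1/\gamma$, the rectangular matrix multiplication of \citet{cop82} performs these products at amortized cost $\tO(K)$ each. This points to the coefficient $\gamma^{-2/3}$. The number of products is optimal up to logarithms, for deterministic algorithms \citep{ks25} and for randomized ones \citep{wf26}. To go further we must therefore use the matrix in other ways.

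The complexities of BVA are as follows. Here $c$ is an absolute constant, $\tO$ hides polylogarithmic factors, and each statement holds with probability at least $1-1/n$.

(1) Given $0<\gamma\le\gamma_*$, BVA finds $\overline S$ at cost
\begin{equation}\label{main}
\tO\big(nK\gamma^{-2/5}+nm+n\gamma^{-c}\big).
\end{equation}

(2) Given only $K$, the same bound holds with $\gamma_*$ in place of $\gamma$.

(3) Given any $t\in(0,1]$, BVA finds $\overline S^t\subseteq\overline S$, of size $K^{(t)}$, such that all of $\conv(S)$ is within $tR$ of $\conv(\overline S^t)$, at cost
\[
\tO\big(nK^{(t)}t^{-2/5}+nm+nt^{-c}\big).
\]

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Method & Coefficient of $nK$ & Other terms\\
\hline
AVTA \citep{akz} & $m+\gamma^{-2}$ & none\\
Clarkson's scheme with \citet{kos26b} & $m\gamma^{-2/3}$ & $n\gamma^{-2}$\\
Clarkson's scheme with \citet{cjjs24} & $m+(m/\gamma)^{2/3}$ & $nm\gamma^{-2}$\\
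Clarkson's scheme with \citet{vdb21} & $m$ & $nm^{2.5}$\\
\hline
BVA (Theorem \ref{thm:main}) & $\gamma^{-2/5}$ & $nm+n\gamma^{-c}$\\
\hline
\end{tabular}
\caption{Operations needed to compute $\overline S$, up to logarithmic factors.}\label{table}
\end{table}

For example, if the vertices are $0/1$ vectors then $\gamma_*\ge1/m$, while $K$ can be as large as $2^m$. With $\gamma=1/m$, the coefficient of $nK$ is $m^2$ for AVTA, $m$ for the interior point method, and $m^{2/5}$ for BVA.

The gain concerns hulls with many vertices in high dimensions. Bound (\ref{main}) is better than all the others in Table \ref{table} when $K\ge\gamma^{-c}$ and $m\gg\gamma^{-2/5}$. For small $K$ we claim no improvement, although running AVTA alongside BVA always attains the smaller of the two bounds. The constant $c$ is large and we have not optimized it.

The exponent $2/5$ arises as follows. We look for a separating direction by a cutting-plane method that evaluates all constraints only about $T$ times. Between two full evaluations its trial point moves by about $T^{-3/2}$. All but $T^2$ eigenvalues of the second moment matrix of the constraints are at most $T^{-2}$. So outside the $T^2$ leading directions this movement changes a typical constraint by only $T^{-5/2}$. When $T^{-5/2}\le\gamma$, the constraints that change substantially can be found from short sketches, and all tests can share the sketching matrices. Movement in the leading directions is controlled by a barrier, which costs the square root of their number, again $T$.

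Several ingredients come from earlier work. Exponential smoothing is from \citet{nes05}. Sampling from the smoothed weights near a reference point, and the form of our averaged step, are from the ball acceleration methods of \citet{cjjs21,cjjs24}. Maintaining a matrix-vector product by sketches at several scales is from \citet{vdb20} and \citet{cjjs24}. The volume of a John ellipsoid serves as a barrier in \citet{ls13}, a few dominant directions are split off in \citet{kos26a}, and random sampling of constraints is from \citet{clarkson95}. What we add is a barrier built on the {\it projection} of an ellipsoid, a single potential that controls both kinds of movement, and a batched form of Clarkson's scheme that stays efficient when many tests discover the same vertex.

Section \ref{sec:tools} collects the tools we quote. Section \ref{sec:barrier} introduces the barrier. Section \ref{sec:probe} describes the cutting-plane method, and Section \ref{sec:impl} implements it for a batch of tests. Section \ref{sec:bva} describes BVA, proves the main theorem, and discusses convex hull membership and the necessity of the factor $nK$.

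\section{Review of the Tools}\label{sec:tools}

We count operations on real numbers. Arithmetic, comparisons, square roots, $\exp$, $\ln$ and drawing a uniform random number have unit cost. Vector norms are Euclidean and matrix norms are spectral unless indicated, and $\|z\|_M^2=z^\top Mz$. A feasible point of a maximization problem is {\it $\kappa$-optimal} if its value is within $\kappa$ of the optimum. In this section $\tO$ also hides powers of $\log(1/\phi)$, where $\phi$ is a failure probability.

\citet{cop82} multiplies a $D\times\lfloor D^{0.17}\rfloor$ matrix by a $\lfloor D^{0.17}\rfloor\times D$ matrix, exactly, in $\tO(D^2)$ operations. Cutting into blocks with $D=l^6$ gives the following.

\begin{prop}\label{prop:mm}
A $k\times l$ matrix and an $l\times b$ matrix can be multiplied in $\tO((k+l^6)(b+l^6))$ operations.
\end{prop}

The next statement is the $\eps$-net theorem of \citet{hw87}, for a range space of VC dimension at most $(d+1)^2$.

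\begin{prop}\label{prop:net}
Let $a_1,\dots,a_N\in\R^d$ and $\chi\in(0,1)$. With probability $1-\phi$, a uniform sample $I$ of $\tO(d^2/\chi)$ indices has the following property. Every polynomial of degree at most two that is nonpositive at $a_i$ for all $i\in I$ is positive at $a_i$ for at most $\chi N$ indices $i$.
\end{prop}

We use the fast Johnson--Lindenstrauss transform of \citet{ac09} in its standard subsampled Hadamard form.

\begin{prop}\label{prop:jl}
Given $n$ points in the unit ball of $\R^m$ and $\eta\in(0,1)$, there is a random linear map into dimension $\tO(\eta^{-2})$ that, with probability $1-\phi$, changes each inner product of two of the points, equal or not, by at most $\eta$. The map and its transpose can be applied in $\tO(m+\eta^{-2})$ operations.
\end{prop}

We also use the ellipsoid method, see \citet{gls88}.

\begin{prop}\label{prop:ell}
Consider maximizing a concave function, given by values and supergradients, over a convex subset of a known ball of radius $R_0$ in $\R^k$, given by a separation oracle. If the set of $\delta$-optimal points contains a ball of radius $r_0$, then such a point is found with $O(k^2\log(2R_0/r_0))$ oracle calls and $O(k^2)$ further operations per call.
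\end{prop}

The last tool is sparse recovery \citep{ccf04,cm06}. We recall the proof of the version we need.

\begin{prop}\label{prop:sketch}
For $k\ge1$ there is a random matrix $\Phi$ with $N$ columns, $\tO(k)$ rows and $\tO(1)$ nonzero entries per column, such that the following holds for each fixed $\eta>0$ and $f\in\R^N$ with $\|f\|^2\le k\eta^2$. From $\Phi f$ and $\eta$ one computes, in $\tO(k)$ operations, a vector $\widehat f$ with $\tO(k)$ nonzero entries that satisfies $\|\widehat f-f\|_\infty\le\eta$ with probability $1-\phi$.
\end{prop}

\begin{proof}
Write the indices with $l=O(\log 2N)$ binary digits. Independently give each index a random sign and one of $\lceil40k(l+1)\rceil$ buckets. For each bucket store the signed sum of its entries and, for each digit, the signed sum of the entries whose index has that digit equal to $1$.

Fix $i$. By Chebyshev's inequality, with probability at least $0.9$ the other indices contribute less than $\eta/2$ in absolute value to each of the $l+1$ sums of the bucket of $i$. In that event the bucket sum, multiplied by the sign of $i$, is within $\eta/2$ of $f_i$. If also $|f_i|>\eta$, comparing the absolute digit sums with $\eta/2$ spells out $i$.

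Repeat the construction $O(\log(N/\phi))$ times and read one candidate index from each bucket. Give each candidate the median of its estimates, and all other indices the value zero.
\end{proof}

\section{A Barrier for the Leading Directions}\label{sec:barrier}

In Sections \ref{sec:barrier}--\ref{sec:impl} we are given $V=\{v_1,\dots,v_N\}$ and a point $p$, all in the ball of radius $1/4$ about the origin of $\R^{d-1}$. We are also given an integer $n\ge\max\{N,3\}$ and an accuracy $0<\mu\le1/(30\ln n)$. Set
\[
L=\lceil10\ln(nd/\mu)\rceil,\qquad T=L\lceil\mu^{-2/5}\rceil,\qquad \tau=1/T,\qquad \rho=T^{-3/2},\qquad \beta=1-1/L .
\]
Then $L\ge50$ and $\rho/T\le\mu$. We write $\poly$ for any quantity bounded by an absolute power of $d/\mu$. {\it With high probability} means with failure probability at most $(\mu/nd)^{c'}$, for a constant $c'$ as large as we wish.

\begin{definition}\label{def:W}
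The set of {\it separators} of $p$ from $V$ is the closed convex set
\[
W(p,V)=\Big\{w\in\R^{d-1}:\ \sum_{v\in V}\exp\big(1-w^\top(p-v)/\mu\big)\le1\Big\}.
\]
Its point of least norm is $w_*(p,V)$, and $\nu(p,V)=\|w_*(p,V)\|$. If the set is empty, $\nu(p,V)=\infty$.
\end{definition}

Every separator satisfies $w^\top(p-v)\ge\mu$ for all $v\in V$. To make the constraints independent of $p$, we add a coordinate. Let $A$ be the matrix with rows $a_i=(-v_i,1/2)\in\R^d$, so that $\|a_i\|\le1$, and put
\[
s_i(x)=a_i^\top x,\qquad F(x)=\sum_{i=1}^Ne^{-s_i(x)/\mu},\qquad \iota(w)=(w,\,2w^\top p-2\mu).
\]
Then $w\in W(p,V)$ if and only if $F(\iota(w))\le1$. Also $\|\iota(w)\|\le1$ whenever $\|w\|\le1/2$. The point $x^\circ=(0,\dots,0,2)$ has $s_i(x^\circ)=1$ for all $i$, and $F(x^\circ)\le1$.

\begin{lemma}\label{lem:U}
In $N\cdot\poly$ operations one can compute a $d\times r$ matrix $U$ with orthonormal columns, where $1\le r\le T^2$, such that $\|Az\|^2\le N\|z\|^2/T^2$ whenever $U^\top z=0$.
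\end{lemma}

\begin{proof}
Form $A^\top A$. While some unit vector $z$ orthogonal to the columns chosen so far has $\|Az\|^2>N/T^2$, append it. Symmetric Gaussian elimination finds such a vector or shows that none exists. At least one column is chosen, since the last column of $A$ has squared norm $N/4$. At most $T^2$ are chosen, since $\|A\|_F^2\le N$.
\end{proof}

Fix a set $I$ of indices. It may be arbitrary until Section \ref{sec:impl}, where it will be a random sample. Let $\mathcal D=\{x:0\le s_i(x)\le1\text{ for all }i\in I\}$.

\begin{definition}
A $d\times d$ matrix $C\succeq0$ is {\it admissible} at $x\in\mathcal D$ if $U^\top CU\succ0$ and
\[
\|a_i\|_C\le(s_i(x)+\mu)^\beta\qquad\text{for all }i\in I.
\]
The {\it barrier} is $\Psi(x)=\max\{\psi(C):C\text{ admissible at }x\}$, where
\[
\psi(C)=\tfrac12\ln\det(U^\top CU)-\rho^{-2}\tr C .
\]
\end{definition}

An admissible matrix describes an ellipsoid of displacements, none of which changes a constraint of $I$ by much more than $s_i(x)+\mu$. The first term of $\psi$ measures the volume of the projection of this ellipsoid on the leading directions. The second keeps the ellipsoid short, and ensures that the maximum is attained. We have
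\begin{equation}\label{range}
-O(T^2L)\le\Psi(x)\le\Psi(x^\circ)\le0\qquad(x\in\mathcal D).
\end{equation}
For the first inequality take $C=\min\{\mu,\rho\}^2UU^\top$. The second holds since $s_i(x)\le s_i(x^\circ)$ for $i\in I$, and the third since $\frac12\ln\lambda\le\lambda/\rho^2$ for all $\lambda>0$.

For $\alpha\in[0,1]$ and $\lambda>0$ let $g_\alpha(\lambda)=\ln(1-\alpha+\alpha\lambda)-\alpha\ln\lambda\ge0$.

\begin{lemma}\label{lem:mix}
For $k=0,1$ let $C_k$ be admissible at $x_k$, and let $M_k=U^\top C_kU$. Let $\lambda_1,\dots,\lambda_r$ be the square roots of the eigenvalues of $M_0^{-1}M_1$. For each $\alpha\in[0,1]$ there is a matrix $C\preceq(1-\alpha)C_0+\alpha C_1$, admissible at $(1-\alpha)x_0+\alpha x_1$, such that
\begin{align*}
\|a\|_C&\le(1-\alpha)\|a\|_{C_0}+\alpha\|a\|_{C_1}\qquad(a\in\R^d),\\
\psi(C)&\ge(1-\alpha)\psi(C_0)+\alpha\psi(C_1)+\textstyle\sum_{l}g_\alpha(\lambda_l).
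\end{align*}
In particular, $\Psi$ is concave.
\end{lemma}

\begin{proof}
Put $\widetilde U=UM_0^{-1/2}$, $Y_k=(\widetilde U^\top C_k\widetilde U)^{1/2}$ and $B_k=C_k\widetilde UY_k^{-1}$. Then $\widetilde U^\top B_k=Y_k$, the matrix $Y_0$ is the identity, and $Y_1$ has eigenvalues $\lambda_l$. Since $C_k^{1/2}\widetilde UY_k^{-1}$ has orthonormal columns, $B_kB_k^\top\preceq C_k$.

Let $B=(1-\alpha)B_0+\alpha B_1$ and $C=BB^\top$. The bound on $\|a\|_C=\|B^\top a\|$ is the triangle inequality. It implies $C\preceq(1-\alpha)C_0+\alpha C_1$ and, by concavity of $s\mapsto s^\beta$, the inequalities required for admissibility. Finally, $\widetilde U^\top B=(1-\alpha)Y_0+\alpha Y_1\succ0$, so
\[
\tfrac12\ln\det(U^\top CU)=\tfrac12\ln\det M_0+\sum_l\ln(1-\alpha+\alpha\lambda_l),
\]
while $\frac12\ln\det M_1=\frac12\ln\det M_0+\sum_l\ln\lambda_l$.
\end{proof}

A nearly optimal ellipsoid lets us remove the leading part of any displacement.

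\begin{lemma}\label{lem:proj}
Let $C$ be admissible at $x$ with $\psi(C)\ge\Psi(x)-1$. Put $M=U^\top CU$ and $\Pi=CUM^{-1}U^\top$. Then for all $a,z\in\R^d$,
\[
U^\top(z-\Pi z)=0,\qquad |a^\top\Pi z|\le\|a\|_C\,\|U^\top z\|_{M^{-1}},\qquad \|\Pi z\|\le2\rho\,\|U^\top z\|_{M^{-1}} .
\]
\end{lemma}

\begin{proof}
The first claim is immediate. Let $B=CUM^{-1/2}$, so that $\Pi z=BM^{-1/2}U^\top z$. As before $BB^\top\preceq C$, which gives the second claim. It also shows that $BB^\top$ is admissible with $\psi(BB^\top)\ge\psi(C)$. For a unit vector $\xi\in\R^r$, the matrix $BB^\top-\frac34B\xi\xi^\top B^\top$ is admissible too, and its value is $\psi(BB^\top)-\ln2+\frac34\|B\xi\|^2/\rho^2$. Hence $\frac34\|B\xi\|^2/\rho^2\le1+\ln2$, and $\|B\|\le2\rho$.
\end{proof}

Each step of our method solves the following problem.

\begin{definition}
Let $x\in\mathcal D$, and let $Q\subseteq\mathcal D$ be a nonempty compact convex subset of the unit ball. Problem $\mathcal P(x,Q)$ is to maximize $\psi(C)-T\|u\|^2$ over all $u\in Q$ and all $C$ admissible at $(1-\tau)x+\tau u$. Its optimal value is $\Theta(x,Q)$. The {\it energy} is
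\[
E(x,Q)=\Theta(x,Q)-(1-\tau)\Psi(x).
\]
\end{definition}

The next lemma shows that nearly optimal solutions are close, both in the Euclidean norm and in the norm of the projected ellipsoid. The exponent $\beta<1$ was chosen for the sake of the second property.

\begin{lemma}\label{lem:stable}
Let $(u_0,C_0)$ and $(u_1,C_1)$ be $\kappa$-optimal for $\mathcal P(x,Q)$, where $\kappa\le1/20$. Put $M_k=U^\top C_kU$ and $\Delta=\tau(u_1-u_0)$. Then
\[
\tfrac14M_0\preceq M_1\preceq4M_0,\qquad \|\Delta\|^2\le8\rho^2\kappa,\qquad \|U^\top\Delta\|_{M_0^{-1}}^2\le200L\kappa .
\]
\end{lemma}

\begin{proof}
Let $y_k=(1-\tau)x+\tau u_k$. Take $C$ from Lemma \ref{lem:mix} with $\alpha=1/2$, and let $M=U^\top CU$. We claim that $C'=C+\Delta\Delta^\top/(32L)$ is admissible at $(y_0+y_1)/2$.

Fix $i\in I$ and write $s_i(y_0)+\mu=s(1-\xi)$ and $s_i(y_1)+\mu=s(1+\xi)$. Then $\mu\le s\le2$, $|\xi|<1$ and $a_i^\top\Delta=2s\xi$. The coefficients $\binom{\beta}{2l}$ are negative for $l\ge1$, so
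\[
0\le\frac{(1-\xi)^\beta+(1+\xi)^\beta}{2}\le1-\frac{\beta(1-\beta)}2\xi^2\le1-\frac{\xi^2}{4L}.
\]
Therefore
\[
s^{2\beta}-\|a_i\|_C^2\ge\frac{s^{2\beta}\xi^2}{4L}=\frac{s^{-2/L}(a_i^\top\Delta)^2}{16L}\ge\frac{(a_i^\top\Delta)^2}{32L},
\]
which proves the claim.

Compare the value of the feasible pair $((u_0+u_1)/2,C')$ with the average value of the two given pairs. The term $-T\|u\|^2$ gains $T\|u_1-u_0\|^2/4=\|\Delta\|^2/(4\rho^2)$. The rank-one term costs $\|\Delta\|^2/(32L\rho^2)$ in the trace and increases the determinant. Since the total gain is at most $\kappa$,
\[
\kappa\ge\sum_lg_{1/2}(\lambda_l)+\frac{\|\Delta\|^2}{8\rho^2}+\frac12\ln\Big(1+\frac{\|U^\top\Delta\|^2_{M^{-1}}}{32L}\Big).
\]
All terms on the right are nonnegative. Since $g_{1/2}(\lambda)>1/20$ outside $[1/2,2]$, the first two assertions follow. The last term gives $\|U^\top\Delta\|^2_{M^{-1}}\le32L(e^{2\kappa}-1)\le80L\kappa$. Together with $M\preceq(M_0+M_1)/2\preceq\frac52M_0$, this is the third assertion.
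\end{proof}

\begin{lemma}\label{lem:energy}
The energy has the following properties.

(i) $E(x^\circ,Q)\le0$ and $E(x,Q)\ge-O(TL)$. Shrinking $Q$ does not increase $E(x,Q)$.

(ii) Let $(u,C)$ be $\delta$-optimal for $\mathcal P(x,Q)$. Let $y=(1-\tau)x+\tau u$ and $x'=(1-\alpha)x+\alpha y$, where $\alpha\in[0,1]$. Then
\[
E(x',Q)\le E(x,Q)+\delta-(1-\tau)\big[\Psi(x')-(1-\alpha)\Psi(x)-\alpha\Psi(y)\big].
\]
\end{lemma}

\begin{proof}
(i): By (\ref{range}), $\Theta(x^\circ,Q)\le\Psi(x^\circ)$, so $E(x^\circ,Q)\le\tau\Psi(x^\circ)\le0$. For any $u\in Q$, concavity gives $E(x,Q)\ge\tau\Psi(u)-T\ge-O(TL)$. The last assertion is clear.

(ii): Let $u'$ be optimal for $\mathcal P(x',Q)$, and put $y'=(1-\tau)x'+\tau u'$ and $\alpha'=(1-\tau)\alpha$. Then
\[
(1-\tau)x+\tau\,\frac{u+u'}2=\frac12\,y'+\frac{\alpha'}2\,x+\frac{1-\alpha'}2\,y .
\]
Use $(u+u')/2$ in $\mathcal P(x,Q)$. By concavity,
\begin{align*}
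2\Theta(x,Q)&\ge\big(\Psi(y')-T\|u'\|^2\big)+\big(\Psi(y)-T\|u\|^2\big)-\alpha'\big(\Psi(y)-\Psi(x)\big)\\
&\ge\Theta(x',Q)+\Theta(x,Q)-\delta-\alpha'\big(\Psi(y)-\Psi(x)\big).
\end{align*}
Substituting the definition of $E$ gives the inequality.
\end{proof}

\section{The Probe Algorithm}\label{sec:probe}

Given $\sigma\in(0,1/2]$, the {\it Probe Algorithm} looks for a separator of norm at most $\sigma$. Let $X=\{\iota(w):\|w\|\le\sigma\}$. By a {\it ball} in $X$ we mean the image under $\iota$ of a Euclidean ball, and its radius is that of the preimage. Put $\zeta=\mu^4$. The instance is {\it thin} if $X_*=\{x\in X:F(x)\le1\}$ contains no ball of radius $\zeta$.

The remaining parameters are chosen in the following order, with $K_0$ a sufficiently large absolute integer:
\[
c_*=10^{-6}L^{-3},\qquad H=K_0TL^4,\qquad \eps=\frac{\zeta}{8H},\qquad J=\lceil(\mu\eps)^{-2}\rceil+2,\qquad \delta=\frac{c_*}{10J}.
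\]
They all lie between $1/\poly$ and $\poly$, and none depends on $I$. The algorithm sees $F$ only through approximate tangents.

\begin{definition}
A {\it model} of $F$ at $q$ is an affine function $\ell$ such that
\[
\ell(z)\le F(z)+\eps\ \text{ whenever }\|z\|\le2,\qquad \ell(q)\ge F(q)-\eps,\qquad \|\nabla\ell\|\le\ell(q)/\mu .
\]
\end{definition}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Probe Algorithm ($V$, $p$, $\sigma$)}
\begin{itemize}
\item {\bf Step 0.} Set $x=x^\circ$, $h=1$ and $Q=\{u\in X:s_i(u)\ge0\text{ for all }i\in I\}$.
\item {\bf Step 1} (new {\it epoch}). Compute $C$ admissible at $x$ with $\psi(C)\ge\Psi(x)-\delta$. Set $M=U^\top CU$ and $j=0$.
\item {\bf Step 2} ({\it trial} $j$). Search for a ball of radius $\zeta/2$ in $Q$, by a method that succeeds if $Q$ contains one of radius $\zeta$. If it fails, return ``thin''. Compute a $\delta$-optimal pair $(u_j,C_j)$ for $\mathcal P(x,Q)$, of value $\theta_j$. Set $M_j=U^\top C_jU$ and $c_j=\theta_0-\theta_j+2j\delta$. If $c_j>c_*$, go to Step 1.
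\item {\bf Step 3.} If $j=0$, let $\alpha$ be the largest of $1,\frac12,\frac14,\dots$ with $\alpha^2M_0\preceq256M$. Set $q_j=x+\alpha\tau(u_j-x)$ and obtain a model $\ell$ of $F$ at $q_j$.
\item {\bf Step 4} ({\it cut}). If $\ell(q_j)>h+3\eps$, replace $Q$ by $\{u\in Q:\ell(u)\le1+\eps\}$, increase $j$ by one, and go to Step 2.
\item {\bf Step 5} ({\it move}). Set $x\leftarrow q_j$ and $h\leftarrow h+4\eps$. If fewer than $TL$ moves with $\alpha=1$ have been made, go to Step 1. Otherwise return $w$, where $x=\lambda x^\circ+(1-\lambda)\iota(w)$.
\end{itemize}
\end{minipage}}
\end{center}

\begin{remark}
The iterate $x$ is stored as a convex combination of $x^\circ$ and a point of $X$, and this is the representation used in Step 5. Always $x\in\mathcal D$ and $\|x\|\le2$. The numbers $c_j$ act as a clock that measures the energy spent in the current epoch. The factor $\alpha$ shortens the step when the new ellipsoid is much larger than the one at $x$.
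\end{remark}

\begin{lemma}\label{lem:epoch}
Within an epoch, $c_0=0$ and $c_{j+1}-c_j\ge\delta$. If $j<k$ and $c_k\le c_*$, then $\frac14M_0\preceq M_k\preceq4M_0$ and
\[
\|q_k-q_j\|^2\le\tau^2\|u_k-u_j\|^2\le8\rho^2(c_k-c_j),\qquad \|U^\top(q_k-q_j)\|^2_{M^{-1}}\le500^2L(c_k-c_j).
\]
\end{lemma}

\begin{proof}
Let $\Theta_j$ be the optimal value at trial $j$. Since $Q$ shrinks, $\theta_{j+1}\le\Theta_j\le\theta_j+\delta$, which gives the first assertion. Also $\Theta_j-\theta_k\le\theta_j+\delta-\theta_k\le c_k-c_j$. So the pairs of trials $j$ and $k$ are both $(c_k-c_j)$-optimal for the problem of trial $j$, and Lemma \ref{lem:stable} applies. For the last inequality use $q_k-q_j=\alpha\tau(u_k-u_j)$, $\alpha^2M_j\preceq4\alpha^2M_0\preceq1024M$ and $1024\cdot200\le500^2$.
\end{proof}

\begin{thm}\label{thm:probe}
The Probe Algorithm has at most $H=\tO(\mu^{-2/5})$ epochs, each with at most $J$ trials, and $F(x)\le1+\zeta/2$ throughout. It either reports correctly that the instance is thin, or returns $w$ with $\|w\|\le\sigma$ and $F(\iota(w))\le1+\zeta$.
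\end{thm}

\begin{proof}
The definition of a model shows inductively that $X_*\subseteq Q$ and $F(x)\le h$. In particular the answer ``thin'' is correct.

We first count trials. At a cut, $\ell(x)\le h+\eps<\ell(q_j)$. Since $q_j$ lies between $x$ and $u_j$, it follows that $\ell(u_j)\ge\ell(q_j)>1+3\eps$. Hence
\[
\|u_{j+1}-u_j\|\ge\mu\,\frac{\ell(q_j)-1-\eps}{\ell(q_j)}\ge\mu\eps .
\]
If $c_{j+1}\le c_*$, Lemma \ref{lem:epoch} now gives $c_{j+1}-c_j\ge T(\mu\eps)^2/8\ge(\mu\eps)^2$. So an epoch has at most $J$ trials.

Next we count epochs. Cuts do not increase the energy, and every epoch but the last ends in one of three ways.

(a) It ends because $c_j>c_*$. Then the energy has fallen by at least $\theta_0-\theta_j-\delta=c_j-(2j+1)\delta\ge c_*/2$.

(b) It ends with a move with $\alpha=1$. By Lemma \ref{lem:energy} the energy rises by at most $\delta$. This happens at most $TL$ times.

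(c) It ends with a move with $\alpha\le1/2$. Then $4\alpha^2M_0\not\preceq256M$ and $M_j\succeq M_0/4$. So $M^{-1}M_j$ has an eigenvalue $\lambda_1^2$ with $\alpha\lambda_1\ge4$, and
\[
g_\alpha(\lambda_1)\ge(1-\alpha)\ln(\alpha\lambda_1)-\alpha\ln(1/\alpha)\ge\ln2-1/e>0.3 .
\]
Let $y=(1-\tau)x+\tau u_j$. We have $\psi(C)\ge\Psi(x)-\delta$ and $\psi(C_j)\ge\Psi(y)-\delta$. By Lemma \ref{lem:mix}, applied to $C$ and $C_j$, the bracket in Lemma \ref{lem:energy}(ii) is at least $0.3-\delta$. Thus the energy falls by at least $0.2$.

By Lemma \ref{lem:energy}(i) there are $O(TL/c_*)=O(TL^4)$ epochs. The implied constant does not depend on $K_0$, so this is at most $H$ for large $K_0$. It follows that $h\le1+4\eps H=1+\zeta/2$.

When $w$ is returned, the coefficient of $x^\circ$ is $\lambda\le(1-\tau)^{TL}\le\mu^{10}$. Hence $\|x-\iota(w)\|\le3\mu^{10}$ and $F(\iota(w))\le e^{3\mu^9}(1+\zeta/2)\le1+\zeta$.
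\end{proof}

The bounds on epochs, trials and $F(x)$ apply, with the same proof, to any initial part of a run in which all models were correct. We may therefore assume them when constructing the next model.

\section{Efficient Implementation of the Probe Algorithm}\label{sec:impl}

From now on $I$ is the sample of Proposition \ref{prop:net}, with $\chi=1/(HJd)$. Thus $|I|\le\poly$. We assume that $I$ has the stated property. It covers all quadratic polynomials at once, including those that depend on $I$.

\begin{lemma}\label{lem:explicit}
Given $U$ and $I$, and excluding the construction of models, a run of the Probe Algorithm takes $\poly$ operations.
\end{lemma}

\begin{proof}
In the variable $w$, the set $Q$ is a Euclidean ball cut by $\poly$ halfspaces. So is the set of centers of balls of radius $\zeta/2$ in $Q$. If $Q$ contains a ball of radius $\zeta$, this set of centers contains a ball of radius $\zeta/2$, and Proposition \ref{prop:ell} finds a point in it.

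To solve $\mathcal P(x,Q)$, write $C=BB^\top$, where $B$ lies in the linear space of $d\times r$ matrices with $U^\top B$ symmetric. Require $U^\top B\succ0$ and $\|B\|_F\le d$. The proof of Lemma \ref{lem:proj} shows that an optimum has this form. The constraints
\[
\iota(w)\in Q,\qquad \|B^\top a_i\|\le\big(s_i((1-\tau)x+\tau\iota(w))+\mu\big)^\beta\quad(i\in I)
\]
are convex in $(w,B)$. The objective $\ln\det(U^\top B)-\|B\|_F^2/\rho^2-T\|\iota(w)\|^2$ is concave and nonpositive. All pairs with $w$ in the ball just found and $\|B-\mu U/2\|_F\le\mu/4$ are feasible, with value at least $-\poly$. Contracting this set towards an optimum by a factor $\delta/\poly$ shows that the $\delta$-optimal pairs contain a ball of radius $1/\poly$. So Proposition \ref{prop:ell} applies. Step 1 is the same computation without $w$.

The computed matrices have $\psi\ge-\poly$ and trace at most $d^2$. Hence the eigenvalues of $M$ and $M_0$ lie in $[e^{-\poly},d^2]$, and $\alpha$ is found with $\poly$ tests of semidefiniteness.
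\end{proof}

We turn to the models. Fix an epoch, with its $x$, $C$ and $M$, and consider the trials that reach Step 3. With $\Pi$ as in Lemma \ref{lem:proj}, put
\[
z_j=(q_j-q_0)-\Pi(q_j-q_0).
\]
A {\it request} is the product of a vector with one of the following matrices: $A$; the $N\times d^2$ matrix with rows $a_i\otimes a_i$; or $\Phi A$, where $\Phi$ is drawn as in Proposition \ref{prop:sketch} after the vector has been specified. The {\it length} of a request is the number of rows of its matrix. We account for the cost of requests separately.

\begin{lemma}\label{lem:track}
During an epoch one can maintain a vector $f\in\R^N$ that, with high probability, satisfies $\|f-Az_j\|_\infty\le\mu/(4L)$ at each trial $j$. This takes at most one request per trial. The total length of the requests and the number of other operations, including updates to entries of $f$, are $\tO(N+J)$. The parameter $k$ of Proposition \ref{prop:sketch} is taken from a fixed list of $O(L)$ values, each $\tO(N)$.
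\end{lemma}

\begin{proof}
For $j'<j$, Lemmas \ref{lem:proj} and \ref{lem:epoch} give $\|z_j-z_{j'}\|^2\le O(L\rho^2)(c_j-c_{j'})$ and $U^\top(z_j-z_{j'})=0$. By Lemma \ref{lem:U} and $\rho/T\le\mu$,
\begin{equation}\label{variation}
\|A(z_j-z_{j'})\|^2\le O(LN\mu^2)\,(c_j-c_{j'}).
\end{equation}

For $j\ge1$ let $\mathcal I_j$ be the shortest half-open dyadic subinterval of $[0,1)$ containing $c_{j-1}$ and $c_j$. Let the {\it parent} $j^-$ of $j$ be the least index whose clock value lies in $\mathcal I_j$. This defines a tree with root $0$. Since $|\mathcal I_j|>\delta$, there are only $D=O(L)$ possible lengths. The tree has three properties.

First, $c_j$ is the first clock value in the right half of $\mathcal I_j$. So the intervals $\mathcal I_j$ are distinct, and $\sum_j|\mathcal I_j|\le D$.

Second, if $j^-\ne0$ then $\mathcal I_{j^-}$ contains a point of $\mathcal I_j$ and a point outside it, so it is longer than $\mathcal I_j$. Thus the depth is at most $D$.

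Third, consider the indices whose clock values lie in a given dyadic interval. Each of them, except the least, has its parent among them. So the least is an ancestor of all the others. In particular, $j^-$ lies on the path from the root to $j-1$.

At trial $j$ apply Proposition \ref{prop:sketch} to $A(z_j-z_{j^-})$ with $\eta=\mu/(4LD)$, obtaining $\widehat f_j$. By (\ref{variation}) we may take $k=\tO(1+N|\mathcal I_j|)$, determined by $|\mathcal I_j|$. Let $f$ be the sum of these estimates along the path from the root to $j$. By the second property its error is at most $D\eta$. By the third, $f$ can be maintained with a stack, each $\widehat f_j$ being added once and subtracted at most once. By the first, the values of $k$ sum to $\tO(N+J)$.
\end{proof}

\begin{lemma}\label{lem:model}
With high probability, all models of an epoch can be constructed with at most $J+3$ requests, of total length $\tO(N)+\poly$, and $\tO(N)+\poly$ other operations.
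\end{lemma}

\begin{proof}
Three requests at trial $0$ give $s_i(x)$, $s_i(q_0)$ and $\|a_i\|_C^2$ for every $i$. Put $\bar s_i=s_i(x)+\mu$. Since $F(x)\le2$, we have $\bar s_i\ge\mu(1-\ln2)\ge\mu/4$.

Call $i$ {\it regular} if $\|a_i\|_C^2\le4\bar s_i^2$. Every $i\in I$ is regular, since there $\bar s_i\ge\mu$ and $\bar s_i^\beta\le\mu^{-1/L}\bar s_i\le2\bar s_i$. Regularity is a quadratic condition on $a_i$. So by Proposition \ref{prop:net} at most $\chi N$ indices are irregular, and we list them.

At trial $j$ estimate $s_i(q_j)$ by $\widetilde s_i=s_i(q_0)+f_i$, with $f$ from Lemma \ref{lem:track}. For regular $i$, Lemmas \ref{lem:proj} and \ref{lem:epoch} give
\[
|a_i^\top\Pi(q_j-q_0)|\le2\bar s_i\cdot500\sqrt{Lc_*}=\bar s_i/L .
\]
Hence $|\widetilde s_i-s_i(q_j)|\le2\bar s_i/L$. Call a regular index {\it flagged} if $\widetilde s_i<s_i(x)-3\bar s_i/L$. The list of flagged indices is built at trial $0$ and maintained at constant cost per update of $f$.

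If $s_i(u_j)\ge0$, then $s_i(q_j)\ge(1-\alpha\tau)s_i(x)\ge s_i(x)-\bar s_i/L$, so $i$ is not flagged. Since $s_i(u_j)\ge0$ for all $i\in I$, Proposition \ref{prop:net} shows that at most $\chi N$ indices are flagged.

Let $\mathcal L$ consist of the irregular and the flagged indices. For $i\notin\mathcal L$ we have $s_i(q_j)\ge s_i(x)-5\bar s_i/L$, that is,
\[
e^{-s_i(q_j)/\mu}\le\pi_i:=e^{5/L}\big(e^{-s_i(x)/\mu}\big)^{1-5/L}.
\]
By H\"older's inequality, $Z=\sum_{i=1}^N\pi_i\le e^{5/L}N^{5/L}F(x)^{1-5/L}\le4$. The numbers $\pi_i$ are fixed during the epoch, so after computing their partial sums once we can sample from $\pi/Z$ by binary search. Draw independent indices $i_1,\dots,i_g$ from this distribution, and let $\ell$ be the tangent at $q_j$ of
\[
\widehat F(z)=\sum_{i\in\mathcal L}e^{-s_i(z)/\mu}+\frac1g\sum_{l:\,i_l\notin\mathcal L}\frac{Z}{\pi_{i_l}}\,e^{-s_{i_l}(z)/\mu}.
\]
The expectation of $\widehat F$ is $F$. At $q_j$ each sampled term has value in $[0,4]$ and gradient of norm at most $4/\mu$. By Hoeffding's inequality, $g=\tO(d/(\mu\eps)^2)$ samples ensure, with high probability, that the value of $\widehat F$ at $q_j$ is within $\eps/2$ of that of $F$, and its gradient within $\eps/8$. Since $F$ is convex and $\|q_j\|\le2$, the first two properties of a model follow. The third holds because $\widehat F$ is a nonnegative combination of the functions $e^{-s_i/\mu}$.

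Each trial spends $O(\chi Nd)+\poly$ operations on $\widehat F$, and $J\chi Nd\le N$.
\end{proof}

We can now treat many points $p$ together.

\begin{definition}
A point $p$ is {\it close} to $V$ if $\dist(p,\conv(V))\le4\mu(1+\ln n)$. A {\it witness} for $p$ is a vector $w\in W(p,V)$ with $\|w\|\le2/3$ and $\|w-w_*(p,V)\|\le\mu/2$.
\end{definition}

\begin{thm}\label{thm:batch}
There is an absolute constant $c_0\ge12$ with the following property. Given $V$ and $b\le n$ points in the ball of radius $1/4$, one can, with high probability, either declare correctly that the point is close to $V$ or compute a witness for it, for each of the $b$ points. The total number of operations is
\[
\tO\big(bN\mu^{-2/5}+(b+N)(d/\mu)^{c_0}\big).
\]
\end{thm}

\begin{proof}
We first run one probe for each point within this bound. The runs share $A$, $U$ and $I$. By Theorem \ref{thm:probe} and Lemmas \ref{lem:explicit} and \ref{lem:model}, a run makes at most $H(J+3)\le\poly$ requests. Their total length, and the other work of the run, are $\tO(NT)+\poly$.

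Advance every unfinished run to its next request. Then draw a fresh $\Phi$ for each of the $O(L)$ sizes, and form the matrices $\Phi A$ in $\tO(Nd)$ operations. Answer all pending requests to the same matrix by one multiplication. Each $\Phi$ is independent of the vectors to which it is applied, so Proposition \ref{prop:sketch} and a union bound apply. By Proposition \ref{prop:mm}, this stage costs $\tO(1)$ times the total length of the pending requests, plus $(b+N)\cdot\poly$. Summing over the $\poly$ stages gives the stated bound.

It remains to show that $O(L)$ probes per point suffice. Write $\nu=\nu(p,V)$ and $w_*=w_*(p,V)$. We claim that
\begin{equation}\label{thin}
\text{if the instance with radius $\sigma$ is thin, then }\nu>\sigma-2\mu^3 .
\end{equation}
Otherwise every $w$ within distance $\zeta=\mu^4$ of $(1+\mu^3)w_*$ has $\|w\|\le\sigma$. It also has $w^\top(p-v)\ge w_*^\top(p-v)$ for all $v\in V$, because $w_*^\top(p-v)\ge\mu$ and $\|p-v\|\le1$. So all these $w$ are separators, and the instance is not thin.

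Probe with $\sigma=1/2$. If the answer is ``thin'', then $\nu>1/4$ and we declare $p$ close. This is correct: if $p$ were not close, one quarter of the unit vector pointing to $p$ from its projection on $\conv(V)$ would be a separator.

Otherwise bisect $[0,1/2]$, keeping a lower end $\sigma_-$ that is $0$ or was answered ``thin'', and an upper end $\sigma_+$ for which a vector $w'$ was returned. Stop when $\sigma_+-\sigma_-\le\zeta$, and put $w=(1+2\zeta)w'$. From $F(\iota(w'))\le1+\zeta$ we get $w'^\top(p-v)\ge\mu/2$ for all $v\in V$. Hence $F(\iota(w))\le e^{-\zeta}(1+\zeta)\le1$, and $w$ is a separator. Moreover $\|w\|\le\sigma_++\zeta\le2/3$, and $\|w\|\le\nu+3\mu^3$ by (\ref{thin}). Since $w_*$ is the projection of the origin on $W(p,V)$,
\[
\|w-w_*\|^2\le\|w\|^2-\nu^2\le4\mu^3\le\mu^2/4 .\qedhere
\]
\end{proof}

\section{Batch Vertex Algorithm (BVA)}\label{sec:bva}

As in Clarkson's scheme and in AVTA, maximizing a witness over $S$ yields a new vertex. With batches there is an additional difficulty: all witnesses of a batch may yield the same vertex, and then most of the work appears to be lost. We show that in this case the few vertices found bring progress to a constant fraction of {\it all} remaining points. This is why witnesses were required to be near the least-norm separator.

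\begin{definition}
Given $V$, a point $v$ of norm at most $1/4$ is {\it useful} for $p$ if $\nu(p,V)\le2/3$ and $w_*(p,V)^\top(p-v)\le\mu/2$.
\end{definition}

\begin{lemma}\label{lem:useful}
(i) If $w$ is a witness for $p$, $\|v\|\le1/4$ and $w^\top v\ge w^\top p$, then $v\notin V$ and $v$ is useful for $p$.

(ii) In any sequence of enlargements of $V$, at most $2/\mu^2$ enlargements add a point that is useful for $p$ at that time.
\end{lemma}

\begin{proof}
(i): Every $v'\in V$ has $w^\top(p-v')\ge\mu$, so $v\notin V$. Also $\nu(p,V)\le\|w\|\le2/3$ and $w_*^\top(p-v)\le\|w-w_*\|\,\|p-v\|\le\mu/2$.

(ii): If $V'\supseteq V$ then $W(p,V')\subseteq W(p,V)$, so $\nu$ never decreases. Suppose $V'$ contains a useful point $v$. Every $w\in W(p,V')$ has $w^\top(p-v)\ge\mu$, and hence $\|w-w_*(p,V)\|\ge\mu/2$. By the projection inequality, $\nu(p,V')^2\ge\nu(p,V)^2+\mu^2/4$. Once $\nu^2>4/9$, no point is useful.
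\end{proof}

Let $S$ consist of $n\ge3$ distinct points and let $t\in(0,1]$. Translate and scale so that $v_1=0$ and $\max_i\|v_i\|=1/5$; then $R\ge1/5$. Let $G:\R^m\to\R^{d-1}$ be the map of Proposition \ref{prop:jl} with $\eta=t^2/400$ and $\phi=t/(2n)$, so that $d=\tO(t^{-4})$. If it succeeds, then $\|Gv_i\|\le1/4$ for all $i$. Expanding in the points of $S$ also gives
\begin{equation}\label{jl}
\|y-y'\|^2\le\|Gy-Gy'\|^2+t^2/100\qquad\text{for all }y,y'\in\conv(S).
\end{equation}
Put $\mu=t/(40(1+\ln n))$ and $b=\lceil(d/\mu)^{c_0}\rceil$. For points of $S$, the words close, witness and useful refer to their images under $G$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf BVA ($S$, $t$)}
\begin{itemize}
\item {\bf Step 0.} Compute $Gv$ for all $v\in S$. Sort the original points lexicographically. Let $V$ consist of the largest one, and set $P=S$.
\item {\bf Step 1} (new {\it round}). Choose a uniformly random subset $P'\subseteq P$ of size $\min\{b,|P|\}$. Apply Theorem \ref{thm:batch} to $V$ and $P'$.
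\item {\bf Step 2.} Delete from $P$ the points declared close. If $P=\emptyset$, output $V$. If at least half of $P'$ was deleted, go to Step 1.
\item {\bf Step 3.} For each witness $w$, find the lexicographically largest maximizer of $w^\top Gv$ over $v\in S$, using one matrix multiplication for all witnesses. Add these points to $V$ and go to Step 1.
\end{itemize}
\end{minipage}}
\end{center}

We can now prove the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $c$ for which the following holds. Let $S\subset\R^m$ have $n\ge3$ points and diameter $R$, and let $\overline S$ be the set of the $K$ vertices of $\conv(S)$. Each of the statements below holds with probability at least $1-1/n$.

(1) Given $0<\gamma\le\gamma_*$, BVA computes $\overline S$ in
\[
\tO\big(nK\gamma^{-2/5}+nm+n\gamma^{-c}\big)
\]
operations.

(2) Given only $K$, repeated calls to BVA compute $\overline S$ in $\tO\big(nK\gamma_*^{-2/5}+nm+n\gamma_*^{-c}\big)$ operations.

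(3) Given $t\in(0,1]$, BVA computes a set $\overline S^t\subseteq\overline S$, of size $K^{(t)}$, such that every point of $\conv(S)$ is at distance less than $tR$ from $\conv(\overline S^t)$. It takes $\tO\big(nK^{(t)}t^{-2/5}+nm+nt^{-c}\big)$ operations.
\end{thm}

\begin{proof}
We prove (3) first, with failure probability at most $t/n$.

The maximizers over $S$ of a linear function span a face of $\conv(S)$, and the lexicographically largest of them is a vertex of that face. So $V\subseteq\overline S$ at all times, whatever the random choices. When a point is deleted, its image is within $4\mu(1+\ln n)=t/10$ of $\conv(GV)$. By (\ref{jl}), the point itself is within $\sqrt2\,t/10<tR$ of $\conv(V)$. At termination this holds for all of $S$, and by convexity for all of $\conv(S)$.

Let $k$ be the final size of $V$. Step 0 costs $\tO(nm+nd)$. By Theorem \ref{thm:batch} and the choice of $b$, Steps 1 and 2 cost $\tO(bkT+b^2)$ per round. By Proposition \ref{prop:mm}, Step 3 costs $\tO(nb+b^2)$. By Lemma \ref{lem:useful}(i), the vertex found from the witness of a point $p$ is not yet in $V$ and is useful for $p$. We distinguish three kinds of rounds.

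(a) {\it Step 3 is not reached.} Such a round deletes at least $b/2$ points or at least half of $P$. There are $O(n/b+\log b)$ of them.

(b) {\it Step 3 finds at least $b/(20\ln n)$ distinct vertices.} There are at most $20k\ln n/b$ such rounds.

(c) {\it Step 3 finds a set $Y$ of fewer than $b/(20\ln n)$ vertices.} Let $P$ and $V$ be as at the start of the round. Say that a subset of $S$ {\it serves} $p$ if it contains a point useful for $p$. This relation is determined before $P'$ is drawn. The set $Y$ serves more than half of $P'$. We claim that, with high probability, it serves at least a quarter of $P$.

This is clear if $P'=P$. Otherwise, by Hoeffding's inequality for sampling without replacement, a fixed set that serves less than a quarter of $P$ serves half of $P'$ with probability at most $e^{-b/8}$. There are at most $n^{b/(20\ln n)}=e^{b/20}$ candidates for $Y$, so a union bound proves the claim. This is the counting argument of \citet{occam}.

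Now consider the rounds of kind (c) that start with $2^{l-1}<|P|\le2^l$. They involve at most $2^l$ points in total, and each round serves at least $2^{l-3}$ of them. By Lemma \ref{lem:useful}(ii) a point is served at most $2/\mu^2$ times. So there are at most $16/\mu^2$ such rounds for each $l$, and $O(\mu^{-2}\log n)$ altogether.

Since $k\le n$, the total cost of the rounds is
\[
\tO\Big(\big(\tfrac nb+1\big)(bkT+b^2)+\big(\tfrac kb+\mu^{-2}\big)(bkT+nb+b^2)\Big)=\tO(nkT)+n\cdot\poly .
\]
Here $T=\tO(t^{-2/5})$ and $\poly=\tO(t^{-c})$ for an absolute constant $c$. The number of rounds is at most $n\cdot\poly$. A union bound over them, and over the choice of $G$, bounds the failure probability by $t/n$.

(1): Take $t=\gamma$. A vertex missing from the output $V\subseteq\overline S$ would be at distance at least $\Gamma_*\ge tR$ from $\conv(V)$, contradicting (3).

(2): Call BVA with $t=1/2,1/4,\dots$ until it returns $K$ points. These are then all the vertices. By (1), this happens at the latest for the first $t\le\gamma_*$, which satisfies $t\ge\gamma_*/2$. The failure probabilities $t/n$ sum to at most $1/n$.
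\end{proof}

\subsection{Application to Convex Hull Membership}

Theorem \ref{thm:batch} also answers membership queries in the original space.

\begin{cor}
Let $V\subset\R^m$ have $N\ge2$ points and diameter $R$. Let $b$ query points and $t\in(0,1]$ be given. With probability at least $1-1/(b+N)$, one can for each query either declare correctly that it is within $tR$ of $\conv(V)$, or compute the normal of a hyperplane that strictly separates it from $\conv(V)$. The total number of operations is
\[
\tO\big(bNt^{-2/5}+(b+N)(m+t^{-c})\big).
\]
\end{cor}

\begin{proof}
Translate and scale so that $0\in V$ and $\max_{v\in V}\|v\|=1/5$. A query $p$ with $\|p\|>1/5$ is separated by the normal $p$. For $V$ and the other queries choose $G$ and $\mu$ as above, with $n=b+N$, and apply Theorem \ref{thm:batch}. A close point is within $tR$ of $\conv(V)$ by (\ref{jl}). A witness $w$ gives the normal $G^\top w$.
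\end{proof}

\subsection{The Factor $nK$}

In the {\it Orthogonal Vectors} problem one is given two families $\mathcal A,\mathcal B$ of $n$ subsets of $\{1,\dots,k\}$, and asks whether some member of $\mathcal A$ is disjoint from some member of $\mathcal B$. An algorithm with running time $n^{2-\eta}k^{O(1)}$ would refute the Strong Exponential Time Hypothesis \citep{wil05}. The following simple reduction indicates that the product $nK$ in (\ref{main}) cannot be replaced by a smaller power of it.

\begin{prop}
If, for some $0<\eta\le1/2$, the set $\overline S$ can always be computed in time $(n+(nK)^{1-\eta})(m/\gamma)^{O(1)}$, then Orthogonal Vectors can be solved in time $n^{2-2\eta}k^{O(1)}$ in the same model of computation.
\end{prop}

\begin{proof}
Let $l=2k+1$. Replace each $Y\in\mathcal A$ by
\[
Y'=(\{1,\dots,k\}\setminus Y)\cup\{k+j:j\in Y\}\cup\{l\},
\]
and let $\mathcal F$ consist of the distinct sets $Y'$ and the distinct members of $\mathcal B$. All the sets $Y'$ have the same size. So $Y$ is disjoint from a member of $\mathcal B$ if and only if $Y'$ is not inclusion-minimal in $\mathcal F$.

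In $\R^{l+1}$, with unit vectors $\mathbf e_0,\dots,\mathbf e_l$, let $S$ consist of $\mathbf e_1,\dots,\mathbf e_l$ and the points $p_Z=(\mathbf e_0+\sum_{j\in Z}\mathbf e_j)/(1+|Z|)$ for $Z\in\mathcal F$. If $Z$ properly contains $Z'\in\mathcal F$, then $p_Z$ is a convex combination of $p_{Z'}$ and the unit vectors in $S$. If $Z$ is minimal, the function $y_0-\sum_{1\le j\le l,\,j\notin Z}y_j$ is at least $1/(l+1)$ at $p_Z$ and nonpositive on the rest of $S$. The function $y_j$ is $1$ at $\mathbf e_j$ and at most $1/2$ on the rest of $S$. Thus $\overline S$ identifies the minimal sets, and $\gamma_*\ge(l+1)^{-3/2}/\sqrt2$.
\end{proof}

\section{Conclusion}

When the number of vertices exceeds a fixed power of $1/\gamma$, the vertices of a robust convex hull can be found with $\tO(\gamma^{-2/5})$ operations per point-vertex pair, beyond nearly linear work on the input. Two questions remain open. We know no lower bound on the exponent $2/5$, and in particular do not know whether $\tO(nK+nm+n\gamma^{-c})$ operations suffice. We also do not know whether the term $n\gamma^{-c}$ can be removed, which would extend the improvement to hulls with few vertices.

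\end{document}
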